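# Sharp Universality of Thresholds for Median-Interpolating Pyramids

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Yu showed that their thresholds for the median-interpolating pyramid transform of $n=3^J$ samples are asymptotically independent of the noise law at levels $j\le\theta J$, for fixed $\theta<1$. Their class consists of symmetric laws whose quantile functions have a common slope at $1/2$ and a bounded second derivative nearby. We find the exact range of this universality. We do so for the smallest valid thresholds of the nonlinear coefficients themselves, for i.i.d. noise, periodic boundaries and every fixed even degree. For blocks of size $N\ge C\log n$, the spread of these thresholds over the class has exact order $(\log n)/\sqrt N$. Universality of threshold ratios, of threshold differences, and of the false alarm probability of a common threshold holds if and only if the smallest block size used is of larger order than $\log n$, $\log^2 n$ and $\log^3 n$, respectively. We also find the cutoffs for rougher and for asymmetric classes, and for any two calibrated symmetric stable laws. For the quadratic pyramid with blocks of size $N\gg\log^3n$ we identify the limit law of the largest coefficient.

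## 1. Introduction

Suppose that we observe
$$y_i=f(i/n)+z_i,\qquad i=0,\dots,n-1,\quad n=3^J,$$
where the $z_i$ are i.i.d. with law $F$. De-noising by thresholding [8] requires thresholds that are just large enough to remove the coefficients of pure noise. For a linear wavelet transform they depend strongly on the tails of $F$. Donoho and Yu [6, 7] introduced the Median-Interpolating Pyramid Transform (MIPT) to remove this dependence.

Let $\mathcal C(M,\eta)$ be the class of symmetric laws with $(F^{-1})'(1/2)=\sqrt{2\pi}$ and $|(F^{-1})''|\le M$ on $[1/2-\eta,1/2+\eta]$. Theorem 1 of [6] concerns an explicit rule $t_j^F$. It says that
$$\max_{j\le\theta J}|t_j^{F_1}-t_j^{F_2}|\to0$$
uniformly over $\mathcal C(M,\eta)$, for each $\theta<1$. A block at level $j$ holds $N_j=3^{J-j}$ samples, so the theorem requires blocks whose size is a power of $n$. It also concerns a formula derived from a tail bound. It does not describe the thresholds that the coefficients actually need, or the resulting probability of a false alarm.

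In this paper we study those quantities. The following conditions on the smallest block size $N$ turn out to be necessary and sufficient for universality (Theorem 2).

| Quantity compared | Over $\mathcal C(M,\eta)$ | Two calibrated symmetric stable laws |
|---|---|---|
| Ratio of smallest valid thresholds | $N\gg\log n$ | $N\gg\log n$ |
| Difference of smallest valid thresholds | $N\gg\log^2n$ | $N\gg\log^{3/2}n$ |
| False alarm probability of a common threshold | $N\gg\log^3n$ | $N\gg\log^2n$ |

In particular, $j\le\theta J$ can be replaced by $j\le J-2\log_3J-\omega_J$ precisely when $\omega_J\to\infty$. This is true both for the smallest valid thresholds and for the original rule. For the quadratic pyramid and $N\gg\log n$, the former are asymptotically $\sqrt{56}/9\approx0.83$ times the latter. Like the theorem of [6], our results concern pure noise; we prove no risk bounds.

The closest later work known to us is that of Brown, Cai and Zhou [4]. They couple a single normalized sample median to a standard normal $Z$ with error $O((1+Z^2)/\sqrt N)$ in the moderate deviation range. They also note the improvement to $O((1+|Z|^3)/N)$ when the density is smooth and flat at the median. These are the one-median counterparts of our upper bounds. The estimators of [2, 4, 5] apply a linear wavelet transform to medians taken at one scale. MIPT coefficients raise further difficulties:

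- they involve medians of nested blocks, whose joint law has a singular part;
- they pass through a nonlinear rule, for which we have no formula in general degree;
- sharp cutoffs require lower bounds that hold whatever this rule is.

We deal with these by comparing densities of block medians. For general degree, the argument uses only the continuity and affine equivariance of the rule.

## 2. The Refinement Rule

Fix an even degree $D=2A$. Given $x=(x_{-A},\dots,x_A)$, let $\pi$ be the polynomial of degree at most $D$ whose median on $[i-\frac12,i+\frac12]$ is $x_i$ for $|i|\le A$. Let $R_0(x),R_1(x),R_2(x)$ be the medians of $\pi$ on the three thirds of $[-\frac12,\frac12]$.

This interpolation problem is well posed, as shown by Goodman and Yu [9]. We recall an argument. If two polynomials satisfy $p>q$ throughout an open interval, their medians there differ. Hence two interpolants agree at $D+1$ points, and so coincide. The map from polynomials to medians is thus continuous, injective and homogeneous, and therefore proper. By invariance of domain it is a homeomorphism onto $\mathbb R^{D+1}$. It follows that each $R_l$ is continuous, and that $R_l(ax+b\mathbf 1)=aR_l(x)+b$ for real $a,b$.

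With $|\cdot|$ the Euclidean norm, put
$$\rho_l=\max_{|x|=1}|R_l(x)-x_0|.$$

**$D=0$.** Here $R_l(x)=x_0$, so $\rho_l=0$.

**$D=2$.** The rule is nonlinear, but its extremal direction lies in a region where it is linear.

**Lemma 1.** *For $D=2$ we have $\rho_0^2=\rho_2^2=2/27>\rho_1^2$. The maximum defining $\rho_2$ is attained only at $\pm(-1,-1,2)/\sqrt6$. Near these points, $R_2(x)-x_0=(2x_1-x_0-x_{-1})/9$.*

*Proof.* As in [7], we use the symmetry of a parabola: the median of $(t-b)^2$ on an interval with center $c$ and length $h$ is $\max\{(c-b)^2,h^2/16\}$. Put
$$Y=9(R_2(x)-x_0),\qquad Y_1=2x_1-x_0-x_{-1},\qquad Y_2=x_0-x_{-1}.$$
Then $Y_1^2+3Y_2^2\le6|x|^2$, with equality exactly when $\sum x_i=0$. We show that for nonconstant $x$,
$$Y^2\le Y_1^2+3Y_2^2,\tag{1}$$
with equality exactly when $\pi$ is a parabola with vertex at $-1/2$.

By equivariance we may take $\pi(t)=t$ or $\pi(t)=(t-b)^2$. In the first case $(Y,Y_1,Y_2)=(3,3,1)$. In the second, if the four medians involved are midpoint values, then $Y=Y_1=1-6b$ and $Y_2=-1-2b$, as required. Four ranges of $b$ remain. In the first three, one $x_i$ exceeds its midpoint value by some $e\in(0,1/16]$.

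- *$b=-\frac34-v$ with $0<v<\frac12$.* Here $e=v/2-v^2$, $Y=\frac{11}2+6v$, $Y_1=Y-e$ and $Y_2\ge(1+3v)/2$. So $Y^2-Y_1^2\le2Ye\le\frac{11}2v<9v\le3Y_2^2$.
- *$|b-1|<\frac14$.* Here $|Y|<\frac{13}2$, $Y_1=Y+2e$ and $|Y_2|>\frac52$. So $Y^2-Y_1^2\le\frac{13}8<3Y_2^2$.
- *$|b|<\frac14$.* Here $Y=9((\frac13-b)^2-\frac1{16})$, $Y_1=Y+8e$ and $Y_2=-1-2b+e$. If $Y\ge0$, then $Y^2<Y_1^2$. Otherwise $b>\frac1{12}$, and $|Y|\le\frac9{16}<1<|Y_2|$.
- *$\frac14\le b\le\frac5{12}$.* Here $Y_1\le Y=\frac1{16}-9b^2<0$ and $Y_2\ne0$.

Thus (1) is strict in all four ranges. This gives $\rho_2$ and its maximizers. For $b$ near $-1/2$ the medians are midpoint values, which gives the local formula. Reflection gives $\rho_0=\rho_2$.

Finally, $R_1(x)=x_0$ unless $\pi$ is a parabola with $|b|<1/4$. In that case, with the same normalization, $|R_1(x)-x_0|\le1/16$ and $|x|^2\ge(x_1-2x_0+x_{-1})^2/6>1/2$. Both bounds are unaffected by adding a constant to $x$. Hence $\rho_1^2\le1/128$. ∎

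## 3. The Pyramid Transform of Pure Noise

Let $m_{j,k}$, $0\le k<3^j$, be the median of the $k$th block of $N_j$ consecutive noise values. We read $k$ modulo $3^j$, and fix a coarsest level $j_0$ with $3^{j_0}\ge D+1$. For $j_0<j\le J$ and $k=3p+l$, $l\in\{0,1,2\}$, the normalized MIPT coefficient is
$$\bar\alpha_{j,k}=\sqrt{N_j}\,\bigl(m_{j,k}-R_l(m_{j-1,p-A},\dots,m_{j-1,p+A})\bigr).$$
It involves $d=D+2$ blocks. We call their union its *support*.

### 3.1 Noise Classes

Let $\gamma,M>0$ and $0<\eta<1/2$. Let $\mathcal C_\gamma(M,\eta)$ consist of the laws with $F^{-1}(1/2)=0$ for which $F^{-1}$ is $C^1$ on $[1/2-\eta,1/2+\eta]$ and
$$\bigl|(F^{-1})'(\tfrac12+u)-\sqrt{2\pi}\bigr|\le M|u|^\gamma,\qquad|u|\le\eta.$$
No symmetry or moment condition is imposed. Clearly $\mathcal C(M,\eta)\subset\mathcal C_1(M,\eta)$.

Call $F_1,F_2\in\mathcal C_\gamma(M,\eta)$ a *separated pair* if, for some $\beta_1>\beta_2$,
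$$(F_i^{-1})'(\tfrac12+u)=\sqrt{2\pi}+(\beta_i+o(1))|u|^\gamma\qquad(u\to0).$$
Every class $\mathcal C_\gamma(M,\eta)$ contains such a pair: take $\beta_1=M$, $\beta_2=0$ and no remainder.

**Stable laws.** The law with characteristic function $e^{-|c\omega|^\alpha}$, $0<\alpha\le2$, has a smooth even density $p$ with
$$p(0)=\frac{\Gamma(1+1/\alpha)}{\pi c},\qquad p''(0)=-\frac{\Gamma(1+3/\alpha)}{3\pi c^3}.$$
Calibrate $c$ so that $p(0)=1/\sqrt{2\pi}$. The expansion above then holds with $\gamma=2$ and
$$\beta=-\frac{p''(0)}{2p(0)^4}=\frac{\sqrt{2\pi}\,\pi^2\,\Gamma(1+3/\alpha)}{6\,\Gamma(1+1/\alpha)^3}.$$
This is strictly monotone in $\alpha$, because $\Gamma'/\Gamma$ is increasing. So any two distinct calibrated symmetric stable laws, such as the Cauchy and the Gaussian, form a separated pair in some $\mathcal C_2(M,\eta)$.

### 3.2 Reduction to Uniform Noise

Put $\sigma=\sqrt{\pi/2}$ and $g(v)=\sigma^{-1}F^{-1}((1+v)/2)$. We may take $z_i=\sigma g(V_i)$, with $V_i$ i.i.d. uniform on $(-1,1)$. Near $0$, uniformly over the class, $g$ has a $C^1$ inverse $\psi$, and both $g'(v)$ and $\psi'(v)$ equal $1+O(|v|^\gamma)$. Scalar functions act on vectors coordinatewise.

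Write points of $\mathbb R^d$ as $x=(x_*,x_{-A},\dots,x_A)$, and put $\Phi_l(x)=x_*-R_l(x_{-A},\dots,x_A)$. Medians of odd samples commute with nondecreasing maps. So, with $N=N_j$,
$$\bar\alpha_{j,k}=\sigma\,\Phi_l\bigl(\sqrt N g(U)\bigr).\tag{2}$$
Here $U_{-A},\dots,U_A$ are medians of the $V_i$ over disjoint blocks of size $3N$, and $U_*$ is the median over one third of the central block.

Equip $\mathbb R^d$ with the inner product $\langle\cdot,\cdot\rangle$ whose norm is
$$\|x\|^2=\tfrac32(x_*-x_0)^2+3\sum_{|i|\le A}x_i^2.$$
Let $Z$ have density $c_de^{-\|x\|^2/2}$. By homogeneity and the Cauchy–Schwarz inequality,
$$\kappa_l:=\max_{\|x\|=1}|\Phi_l(x)|=\sqrt{\frac{2+\rho_l^2}3},\qquad\max_{\|x\|=1,\;x_*=x_0}|\Phi_l(x)|=\frac{\rho_l}{\sqrt3}<\kappa_l.\tag{3}$$
Let $\kappa=\max_l\kappa_l$. Thus $\kappa^2=2/3$ for $D=0$, and $\kappa^2=56/81$ for $D=2$.

## 4. Properties

Throughout this section the laws belong to $\mathcal C_\gamma(M,\eta)$. Positive constants $c,C$ and implied constants depend only on $D,j_0,\gamma,M,\eta$. In statements about a separated pair, they may also depend on that pair.

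**P1. Local Law of Nested Medians.** *There is a function $I$ on a ball about $0\in\mathbb R^d$, analytic up to the boundary on each half $\{u_*\le u_0\}$ and $\{u_*\ge u_0\}$, such that on each half*
$$I(u)=\tfrac12\|u\|^2+O(\|u\|^3),\qquad\nabla I(u)=u+O(\|u\|^2).$$
*The gradient is taken with respect to $\langle\cdot,\cdot\rangle$. For large $N$, on this ball and off the hyperplane $u_*=u_0$, the vector $U$ has density*
$$c_dN^{d/2}\exp\bigl(-NI(u)+O(\|u\|+N^{-1/2})\bigr).$$
*The part of its law on the hyperplane has $(d-1)$-dimensional density at most $CN^{(d-2)/2}e^{-N\|u\|^2/2}$.*

*Proof.* Write $N=2m+1$ and $I_0(a)=-\frac12\log(1-a^2)$. The density of $U_*$ is proportional to $(1-a^2)^m$. By Stirling's formula, for small $a$ it equals
$$\sqrt{N/2\pi}\,\exp\bigl(-NI_0(a)+O(a^2+1/N)\bigr),$$
and it is everywhere at most $C\sqrt Ne^{-Na^2/2}$. The same holds, with $3N$ in place of $N$, for the $U_i$ with $1\le|i|\le A$. These are independent of each other and of $(U_*,U_0)$.

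Condition on $U_*=a$. Then $U_0=a$ exactly when $N$ of the other $2N$ points of the central block exceed $a$. This has probability
$$\binom{2N}N4^{-N}(1-a^2)^N\le N^{-1/2}e^{-Na^2},$$
which proves the last assertion.

Now let $b>a$. The points that can exceed $b$ are $m$ uniform points on $(a,1)$ and $2N$ uniform points on $(-1,1)$, all independent. The conditional density of $U_0$ at $b$ is
$$\sum_if_i(b)\,P(S_i=3m+1).\tag{4}$$
Here $f_i$ is the density of the $i$th point, and $S_i$ counts the other points above $b$. Note that $\sum_if_i(b)=\frac32N(1+O(|a|+1/N))$.

We evaluate (4) by Cramér's exponential tilting. With $q=(1-b)/(1-a)$, put
$$L(\lambda;a,b)=\tfrac12\log(1-q+qe^\lambda)+2\log\frac{1+b+(1-b)e^\lambda}2-\tfrac32\lambda.$$
This function is analytic near the origin of $\mathbb R^3$. Up to terms of order three it equals $\lambda^2/4-\lambda(3b-a)/2$. So $\partial_\lambda L=0$ has an analytic solution $\lambda_*=3b-a+O(a^2+b^2)$, and $L_*(a,b)=L(\lambda_*;a,b)$ has leading term $-(3b-a)^2/4$.

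The cumulant generating function of $S_i-3m-1$ is $NL$ plus a function that vanishes at $\lambda=0$ and has bounded first and second derivatives. After tilting by $\lambda_*$, therefore, $S_i$ is a sum of independent Bernoulli variables with mean $3m+1+O(1)$ and variance $\frac N2(1+O(|a|+|b|+1/N))$.

Any Bernoulli sum $S$ with mean $\mu$ and variance $v^2>0$ satisfies
$$\sup_k\Bigl|vP(S=k)-(2\pi)^{-1/2}e^{-(k-\mu)^2/2v^2}\Bigr|\le C/v$$
with an absolute constant. This is Platonov's local limit theorem; see [10]. Undoing the tilt, we find that (4) equals
$$\tfrac32\sqrt{N/\pi}\,\exp\bigl(NL_*(a,b)+O(|a|+|b|+N^{-1/2})\bigr).$$

For $u_*\le u_0$ set
$$I(u)=I_0(u_*)-L_*(u_*,u_0)+3\sum_{1\le|i|\le A}I_0(u_i).$$
Since $a^2/2+(3b-a)^2/4=\frac34(a-b)^2+\frac32b^2$, its leading term is $\|u\|^2/2$. The prefactors found above are the Gaussian normalizing constants. The other half follows from the symmetry $u\mapsto-u$. ∎

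For the next property, write
$$H_F(t)=H^F_{N,l}(t)=P\bigl(|\Phi_l(\sqrt Ng(U))|>t\bigr),\qquad G_l(t)=P(|\Phi_l(Z)|>t),$$
$$s=t/\sqrt N,\qquad E=s^{\min(\gamma,1)}+e^{-t^2}.$$
In P2 and P3, $t$ exceeds a large constant and $s$ is below a small constant. There $o(1)$ denotes a quantity tending to zero, uniformly in $F$, as $t\to\infty$ and $s\to0$.

**P2. Tails of One Coefficient.**

- **(a)** $\log H_F(t)=-(1+o(1))\,t^2/(2\kappa_l^2)$.
- **(b)** $|\log(H_F(t)/G_l(t))|\le Ct^2s^{\min(\gamma,1)}+CE$.
- **(c)** *For $1\le r\le2$,* $\;c(r-1)t^2-CE\le\log(H_F(t)/H_F(rt))\le C(r-1)t^2+CE$.
- **(d)** $|\log(H_{F_1}(t)/H_{F_2}(t))|\le Ct^2s^\gamma+CE$.
- **(e)** *For a separated pair,* $\;\log(H_{F_1}(t)/H_{F_2}(t))\ge ct^2s^\gamma-CE$.

*Proof.* Let $X=\sqrt Ng(U)$. By Hoeffding's inequality, the median $U_B$ of the $V_i$ over a block $B$ satisfies
$$P(|U_B|>v)\le2e^{-|B|v^2/2}.\tag{5}$$
So we can fix $K\ge3$ such that $P(\|X\|>Kt)$ and $P(\|Z\|>Kt)$ are at most $e^{-2t^2}$. Put
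$$\Omega_t=\{x:|\Phi_l(x)|>t,\ \|x\|\le Kt,\ x_*\ne x_0\},\qquad W_F(x)=NI\bigl(\psi(x/\sqrt N)\bigr).$$
Then $\Omega_{rt}=r\Omega_t$. On $\Omega_t$ we have $t/\kappa_l<\|x\|\le Kt$, and
$$W_F(x)=\tfrac12\|x\|^2+O\bigl(t^2s^{\min(\gamma,1)}\bigr).\tag{6}$$
The Jacobian of $\psi$ is $1+O(s^\gamma)$. By P1, then, $P(X\in\Omega_t)=e^{O(E)}c_d\int_{\Omega_t}e^{-W_F}$.

The set $\Omega_1$ has interior points of norm arbitrarily close to $1/\kappa_l$. By (6), both $P(X\in\Omega_t)$ and $P(Z\in\Omega_t)$ therefore equal $\exp(-(1+o(1))t^2/2\kappa_l^2)$. This is at least $e^{-t^2}$, because $\kappa_l^2\ge2/3$. Hence the region $\|x\|>Kt$ has relative weight at most $e^{-t^2}$.

If $\|X\|\le Kt$, $X_*=X_0$ and $|\Phi_l(X)|>t$, then (3) forces $\sqrt N\|U\|\ge(1+c)t/\kappa_l$. By the last part of P1, this event has relative weight $O(N^{-1/2})=O(E)$. Thus
$$H_F(t)=e^{O(E)}c_d\int_{\Omega_t}e^{-W_F(x)}\,dx.\tag{7}$$
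Together with (6), this gives (a) and (b).

For (c), write $\int_{\Omega_{rt}}e^{-W_F}=r^d\int_{\Omega_t}e^{-W_F(rx)}dx$. Since $\psi$ is increasing, the points $\psi(rx/\sqrt N)$ stay on one side of the hyperplane. By P1,
$$\frac{\partial}{\partial r}W_F(rx)=(1+o(1))\,r\|x\|^2\asymp t^2.$$
Integrating gives (c). The factor $r^d$ is absorbed because $t$ is large.

For (d) and (e), put $y=x/\sqrt N$ and $h=\psi_2-\psi_1$, so that $\|h(y)\|\le C\|y\|^{1+\gamma}$. The points $\psi_1(y)$ and $\psi_2(y)$ lie in the same half of the ball. Integrating $\nabla I$ along the segment between them gives
$$W_{F_2}(x)-W_{F_1}(x)=N\langle y,h(y)\rangle+o\bigl(N\|y\|^{2+\gamma}\bigr).\tag{8}$$
On $\Omega_t$ we have $N\|y\|^{2+\gamma}\asymp t^2s^\gamma$, so (7) gives (d).

For a separated pair, $h(0)=0$ and $h'(v)\ge c|v|^\gamma$ near $0$. Hence $(v-w)(h(v)-h(w))\ge c|v-w|^{2+\gamma}$ for small $v,w$. It follows that
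$$\langle y,h(y)\rangle=\tfrac32(y_*-y_0)\bigl(h(y_*)-h(y_0)\bigr)+3\sum_{|i|\le A}y_ih(y_i)\ge c\|y\|^{2+\gamma}.$$
Now (7) and (8) give (e). ∎

The last inequality holds in every direction $y$. This is why we need not know where $|\Phi_l|$ is largest.

**P3. Two Large Coefficients.** *There is $c_1\in(0,1)$ such that, for $(j',k')\ne(j,k)$ with $j'\le j$ and $N=N_j$,*
$$P\bigl(|\bar\alpha_{j,k}|>\sigma t,\ |\bar\alpha_{j',k'}|>\sigma t\bigr)\le\exp\bigl(-(1+c_1)t^2/2\kappa^2\bigr).$$

*Proof.* For $y\in\mathbb R^n$, let $\varphi_1(y)$ and $\varphi_2(y)$ be the two normalized coefficients computed with block means of $y$ in place of block medians. Let $\Pi_i$ be the orthogonal projection onto the span of the indicators of the $d$ blocks used by $\varphi_i$. If $\bar y$ is the vector of block means used by $\varphi_1$, direct calculation gives $N\|\bar y\|^2=|\Pi_1y|^2$, and similarly for $\varphi_2$. Hence $|\varphi_i(y)|\le\kappa|\Pi_iy|$.

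We claim that there is $\mu<\kappa$, independent of $J$ and of the pair, with
$$\min(|\varphi_1(y)|,|\varphi_2(y)|)\le\mu|y|.\tag{9}$$
If the supports are disjoint, the ranges of $\Pi_1$ and $\Pi_2$ are orthogonal. If $j-j'$ exceeds a large constant they are nearly orthogonal, since normalized indicators from the two families have inner products $O(3^{-(j-j')/2})$. In both cases $|\Pi_1y|^2+|\Pi_2y|^2\le\frac32|y|^2$, which suffices.

Up to shift and dilation, finitely many configurations remain. Suppose that $|\varphi_1(y)|=\kappa|y|>0$. Then $y=\Pi_1y$, and $\bar y_*\ne\bar y_0$ by (3). So $y$ is constant on every block of level $j$, and on all but one block of level $j-1$. Within that block, its value on $(j,k)$ differs from its common value on the two siblings. Thus $y$ determines $(j,k)$, and it cannot be extremal for $\varphi_2$ as well. Compactness gives (9).

Next we linearize the medians, following Bahadur [3]. Let $\xi_i=\operatorname{sign}V_i$, and fix $\zeta\in(0,1)$. For each of the at most $2d$ blocks $B$, put
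$$s_B=t/\sqrt{|B|}\le s,\qquad e_B(v)=|B|^{-1}\sum_{i\in B}\operatorname{sign}(V_i-v).$$
By (5), $|U_B|\le3s_B$ except with probability $2e^{-9t^2/2}$.

The quantity $e_B(v)-e_B(0)+v$ is an average of bounded, centered i.i.d. variables of variance at most $2|v|$. By Bernstein's inequality, its modulus is at most $\zeta s_B$ at all $v\in\zeta s_B\mathbb Z$ with $|v|\le4s_B$, except with probability $C_\zeta e^{-c_\zeta t^2/s}$. Since $e_B$ is nonincreasing and $e_B(U_B)=0$, we then have $|U_B-e_B(0)|\le2\zeta s_B$. For small $s$ this gives $|g(U_B)-e_B(0)|\le3\zeta s_B$.

Now $e_B(0)$ is the mean of $\xi$ on $B$, and each $\Phi_l$ is homogeneous and uniformly continuous on compact sets. So, outside the exceptional events, the two coefficients divided by $\sigma$ lie within $\omega(\zeta)t$ of $\varphi_1(\xi)$ and $\varphi_2(\xi)$, where $\omega(\zeta)\to0$ as $\zeta\to0$.

Let $\Pi$ project onto the sum of the two ranges, which has dimension at most $2d$. If both coefficients exceed $\sigma t$ in modulus, then (9), applied to $\Pi\xi$, gives $|\Pi\xi|\ge(1-\omega(\zeta))t/\mu$. Hoeffding's inequality on a finite net of directions gives
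$$P(|\Pi\xi|\ge v)\le C_\zeta e^{-(1-\zeta)v^2/2}.$$
As $\mu<\kappa$ and $1/(2\kappa^2)\le3/4$, a sufficiently small $\zeta$ completes the proof. ∎

For a nonempty set $\mathcal S$ of levels, put
$$T_{\mathcal S}=\max_{i\in\mathcal S}\max_k|\bar\alpha_{i,k}|,\qquad\Lambda_F(t)=\sum_{i\in\mathcal S}3^{i-1}\sum_{l=0}^2H^F_{N_i,l}(t).$$
A threshold $\sigma t$, applied on these levels, produces a false alarm when $T_{\mathcal S}>\sigma t$.

**P4. Poisson Approximation.** *Let $j=\max\mathcal S$, and suppose $j\to\infty$ and $N_j/j\to\infty$. Uniformly in $F$ and $\mathcal S$,*
$$\Lambda_F(t)=3^{(1-w+o(1))j}\quad\text{for }t^2=2w\kappa^2j\log3,\ \ \tfrac12\le w\le2,\tag{10}$$
*and*
$$\sup_{t\ge0}\bigl|P(T_{\mathcal S}\le\sigma t)-e^{-\Lambda_F(t)}\bigr|\to0.$$

*Proof.* P2(a) gives (10). We use the Chen–Stein bound of [1]. Suppose each event $A_a$ is independent of the family of events indexed outside a neighborhood $B_a\ni a$. Then the probability that no event occurs differs from $\exp(-\sum_aP(A_a))$ by at most
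$$\sum_a\sum_{b\in B_a}P(A_a)P(A_b)+\sum_a\sum_{b\in B_a\setminus\{a\}}P(A_a\cap A_b).$$
Call two coefficients neighbors when their supports meet. Each has boundedly many neighbors at its own level and at each coarser level, so there are $O(j3^j)$ neighboring pairs. By P2(a) and P3, the error is at most
$$Cj3^j\bigl(3^{-(2w-o(1))j}+3^{-(1+c_1)wj}\bigr).$$
Fix $w_0$ with $1/(1+c_1)<w_0<1$. The error tends to zero uniformly for $w_0\le w\le2$. By (10), $e^{-\Lambda_F}$ tends to $0$ at $w=w_0$ and to $1$ at $w=2$. Monotonicity in $t$ covers the remaining values. ∎

## 5. Universality of MIPT Thresholding

### 5.1 The Smallest Valid Thresholds

The criterion of [6] allows each coefficient of pure noise a probability of order $\varepsilon=3^{-J}/J$ of exceeding its threshold. The smallest thresholds meeting it are
$$\tau_j^F=\inf\bigl\{t:P_F(|\bar\alpha_{j,k}|>t)\le\varepsilon\text{ for all }k\bigr\}.$$
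With these thresholds, the probability of any false alarm is at most $3/(2J)$.

**Theorem 1.** *Fix an even degree $D$. There are constants $c,C,C_0,J_0>0$ such that the following hold for $J\ge J_0$ and $N_j\ge C_0J$.*

**(a)** *Uniformly over $\mathcal C_\gamma(M,\eta)$, we have $\tau_j^F\asymp\sqrt J$. If $J\to\infty$ and $N_j/J\to\infty$, then $\tau_j^F\sim\kappa\sqrt{\pi\log n}$.*

**(b)** *For all $F_1,F_2\in\mathcal C_\gamma(M,\eta)$,*
$$|\tau_j^{F_1}-\tau_j^{F_2}|\le C\sqrt J\,(J/N_j)^{\gamma/2}+CN_j^{-1/2}.$$

**(c)** *For a separated pair, with constants depending on the pair,*
$$\tau_j^{F_1}-\tau_j^{F_2}\ge c\sqrt J\,(J/N_j)^{\gamma/2}-CN_j^{-1/2}.$$

**(d)** *For the class of Donoho and Yu,*
$$\frac{cJ}{\sqrt{N_j}}\le\sup_{F_1,F_2\in\mathcal C(M,\eta)}|\tau_j^{F_1}-\tau_j^{F_2}|\le\frac{CJ}{\sqrt{N_j}}.$$

*Proof.* Fix $l$, write $N=N_j$, and let $q_i=\inf\{t:H_{F_i}(t)\le\varepsilon\}$. The threshold $\tau_j^{F_i}$ is $\sigma$ times the largest of these quantiles over $l$.

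By P2(a), the ratio of $q_i$ to $\kappa_l\sqrt{2\log(1/\varepsilon)}$ lies in $[0.9,1.1]$ when $J$ and $N/J$ are large. It tends to $1$ as they tend to infinity. This proves (a). For $t$ in this window we have $s\asymp\sqrt{J/N}$ and $t^2\ge\log n$, so $E=O(s^\gamma+s)$.

We have $H_{F_i}(q_i)\le\varepsilon<H_{F_i}(q_i/r)$ for $r>1$. Letting $r\downarrow1$ in P2(c) gives $\log H_{F_i}(q_i)=\log\varepsilon+O(E)$. Therefore
$$\log\frac{H_{F_1}(q_2)}{H_{F_1}(q_1)}=\log\frac{H_{F_1}(q_2)}{H_{F_2}(q_2)}+O(E).$$
By P2(c), the left side equals $\Theta\sqrt J\,(q_1-q_2)+O(E)$ for some $\Theta\in[c,C]$. Apply P2(d) or P2(e) to the right side, divide by $\Theta\sqrt J$, and take maxima over $l$. This gives (b) and (c).

The upper bound in (d) is (b) with $\gamma=1$. For the lower bound, define symmetric laws $F^{(\delta)}$, $\delta\ge0$, by
$$\bigl((F^{(\delta)})^{-1}\bigr)'(\tfrac12+u)=\sqrt{2\pi}+M\bigl(\sqrt{u^2+\delta^2}-\delta\bigr),\qquad|u|<\tfrac12.\tag{11}$$
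For $\delta>0$ they belong to $\mathcal C(M,\eta)$, as does the calibrated uniform law. The law $F^{(0)}$ and the uniform law form a separated pair with $\gamma=1$. For fixed $J$, the coefficients (2) converge uniformly as $\delta\to0$, and hence so do their quantiles. So (c) gives the lower bound. ∎

### 5.2 Three Cutoffs

**Theorem 2.** *Fix an even degree $D$. Let $\mathcal F$ be either $\mathcal C(M,\eta)$, with $\gamma=1$, or any subset of $\mathcal C_\gamma(M,\eta)$ containing a separated pair. Let $j^*=j^*(J)\in(j_0,J]$ and $N^*=3^{J-j^*}$. As $J\to\infty$:*

**(i)** $\displaystyle\sup_{F_1,F_2\in\mathcal F}\ \max_{j\le j^*}\bigl|\tau_j^{F_1}/\tau_j^{F_2}-1\bigr|\to0$ *if and only if* $N^*/J\to\infty$.

**(ii)** $\displaystyle\sup_{F_1,F_2\in\mathcal F}\ \max_{j\le j^*}\bigl|\tau_j^{F_1}-\tau_j^{F_2}\bigr|\to0$ *if and only if* $N^*/J^{1+1/\gamma}\to\infty$.

**(iii)** $\displaystyle\sup_{F_1,F_2\in\mathcal F}\ \max_{\mathcal S\subset(j_0,j^*]}\ \sup_{t\ge0}\bigl|P_{F_1}(T_{\mathcal S}>t)-P_{F_2}(T_{\mathcal S}>t)\bigr|\to0$ *if and only if* $N^*/J^{1+2/\gamma}\to\infty$.

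*Proof. Sufficiency.* Parts (i) and (ii) follow from Theorem 1(a,b). For (iii), take any sequence of pairs of laws and sets $\mathcal S$. Passing to a subsequence, we may assume that either $j=\max\mathcal S\to\infty$ or $\mathcal S$ is constant.

In the first case, P2(d) gives
$$\log\bigl(\Lambda_{F_1}(t)/\Lambda_{F_2}(t)\bigr)=O\bigl(j(j/N_j)^{\gamma/2}\bigr)+o(1)\to0$$
throughout the window (10). Outside that window, $e^{-\Lambda_{F_1}}$ and $e^{-\Lambda_{F_2}}$ both tend to $0$ or both tend to $1$. Now apply P4.

In the second case there are finitely many coefficients, and their block sizes tend to infinity. By P1, each vector $\sqrt NU$ converges in law to $Z$. Build both noises from the same $V_i$. By (2) and continuity, corresponding coefficients differ by $o_P(1)$. Each converges in law to some $\sigma\Phi_l(Z)$, which has no atoms because $Z_*$ enters additively. Hence the probability that exactly one of the two maxima exceeds $t$ tends to zero, uniformly in $t$.

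*Necessity.* Suppose first that $\mathcal F$ contains a separated pair. Let $a$ be the exponent $1$, $1+1/\gamma$ or $1+2/\gamma$ in question, and suppose that $N^*/J^a$ is bounded along a subsequence. Along it, choose $j\le j^*$ such that $N_j$ is the smallest power of $3$ not less than $\max(N^*,C_0J^a)$. Then $N_j\asymp J^a$ and $j\sim J$. In cases (i) and (ii), Theorem 1(a,c) bounds the discrepancy at this level away from zero.

In case (iii), take $\mathcal S=\{j\}$ and $t=\inf\{u:\Lambda_{F_2}(u)\le1\}$. By (10), $t^2\asymp J$, so $t^2s^\gamma\asymp1$ and $E\to0$. Then P2(c) gives $\Lambda_{F_2}(t)\to1$, while P2(e) gives $\liminf\Lambda_{F_1}(t)>1$. By P4, the false alarm probabilities at the threshold $\sigma t$ stay apart.

For $\mathcal F=\mathcal C(M,\eta)$, let $\delta\to0$ in (11) with $J$ fixed. The thresholds converge, and the supremum distance between distribution functions is lower semicontinuous under weak convergence. So each discrepancy over $\mathcal F$ at the chosen level is at least that of a separated pair. ∎

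The table in Section 1 consists of the cases $\gamma=1$ and $\gamma=2$.

### 5.3 The Original Rule

The rule of [6, 7] for symmetric $F$ is
$$t_j^F=\sqrt{N_j}\,F^{-1}(\tfrac12+\delta_j),\qquad\delta_j=\tfrac12\sqrt{1-(2J3^J)^{-2/N_j}}.$$
Its spread can be computed exactly. If $\delta_j<\min(\eta,\sqrt{2\pi}/M)$, then
$$\sup_{F_1,F_2\in\mathcal C(M,\eta)}|t_j^{F_1}-t_j^{F_2}|=M\sqrt{N_j}\,\delta_j^2.\tag{12}$$
Taylor's formula gives the upper bound. For the lower bound, take $(F^{-1})''(\frac12+u)$ continuous, odd, bounded by $M$ and supported in $|u|\le\delta_j$, and let it approach $M$ or $-M$ on $(0,\delta_j)$. The restriction on $\delta_j$ keeps $F^{-1}$ increasing.

When $J\to\infty$ and $N_j/J\to\infty$, we have $\delta_j^2\sim(\log n)/(2N_j)$. So (12) is asymptotic to $M\log n/(2\sqrt{N_j})$. Choosing a level as in the proof of Theorem 2, we see that the conclusion of Theorem 1 of [6] holds for $j\le j^*$ if and only if $N^*/J^2\to\infty$.

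In the same regime $t_j^F\sim\sqrt{\pi\log n}$, so Theorem 1(a) gives $\tau_j^F/t_j^F\to\kappa$. For $D=2$ this limit is $\sqrt{56}/9$.

### 5.4 The Largest Coefficient of the Quadratic Pyramid

For $D=2$, the universal false alarm probability can be read from a normal table.

**Theorem 3.** *Let $D=2$, let $\mathcal S=\{j_0+1,\dots,j\}$, and let $Y$ be a centered normal variable of variance $28\pi/81$. If $j\to\infty$ and $N_j/j^3\to\infty$, then*
$$\sup_{F\in\mathcal C_1(M,\eta)}\ \sup_{t\ge0}\Bigl|P_F(T_{\mathcal S}\le t)-P(|Y|\le t)^{3^j}\Bigr|\to0.$$

*Proof.* Put
$$\ell(x)=x_*-x_0-(2x_1-x_0-x_{-1})/9.$$
By Lemma 1 and (3), $|\Phi_2|$ and $|\ell|$ attain the same maximum $\kappa$ on the unit sphere, at the same two points only. Moreover $\Phi_2=\ell$ on a conical neighborhood of those points. Outside that cone, both are at most $(\kappa-c)\|x\|$ in modulus. Therefore
$$G_2(t)=P(|\ell(Z)|>t)+O\bigl(P(\|Z\|>t/(\kappa-c))\bigr)\sim P(|Y|>\sigma t),$$
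since $\sigma\ell(Z)$ is centered normal with variance $\sigma^2\kappa^2=28\pi/81$.

By reflection $G_0=G_2$. Since $\kappa_1<\kappa$, we also have $G_1=o(G_2)$. The number of coefficients with $l\in\{0,2\}$ is $3^j-3^{j_0}$. In the window (10) we have $t^2s=O(j^{3/2}/\sqrt{N_j})\to0$ at every level of $\mathcal S$. So P2(b) gives
$$\Lambda_F(t)\sim3^jP(|Y|>\sigma t)$$
uniformly there. The result follows from P4 and monotonicity in $t$. ∎
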